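# Average Relay Range for Resilient Leader-Follower Consensus in Static and Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-hop weighted mean subsequence reduced (MW-MSR) algorithm lets $n$ followers track a constant reference despite $f$ Byzantine agents. Its relay range is common to all followers and may have to be linear in $n$. We give each follower its own range and ask how small the average can be. For every fixed $f\ge1$, each static undirected network on which the algorithm succeeds with unlimited range admits successful ranges of average at most $(\frac12+o(1))\log_2 n$. The constant $\frac12$ is optimal for every $f$. For static directed networks we obtain $(1+o(1))\log_2 n$. Switching topologies behave differently: two alternating digraphs can force the average $(n+1)/2$. If each follower has $2f+1$ independent paths from the leaders in some regularly recurring graph, the average is again logarithmic, but the worst-case coefficient of $\ln n$ is asymptotic to $\ln f$ as $f\to\infty$.

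**Index Terms.** Byzantine agents, leader-follower network, multi-hop relays, time-varying topology.

## I. Introduction

In many multi-agent systems, a few leaders hold a reference value that all other agents must learn while some agents spread false values. Mean subsequence reduced (MSR) algorithms meet this threat by discarding extreme values before averaging [2], [3]. With one-hop communication they require strong graph conditions, as does certified propagation [4]. Flooding requires only connectivity $2f+1$ against $f$ adversaries [5], but it relays values across the whole network.

Relaying over at most $l$ hops lies between these extremes. It has been studied for broadcast [6] and for leaderless consensus [7], [8]. Yuan and Ishii [1] brought it to leader-follower consensus in time-varying networks through jointly robust following graphs, and later treated moving references [9]. In [1], [7]–[9], one range $l$ applies to every agent. Su and Vaidya [7] observed that a wheel already needs $l$ linear in its size.

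In this paper, each follower has its own range. The range determines how much topology the follower must know and how far its incoming messages travel. Unequal ranges are natural in the leader-follower setting, because a follower that has learned the reference acts as a leader for those near it. We ask how far the *average* follower must listen if none of the resilience of flooding is to be lost.

Our contributions are as follows. First, we answer the question to leading order for static undirected networks. For fixed $f$, the worst case is $(\frac12+o(1))\log_2 n$, so the leading term does not depend on $f$. For static digraphs we determine the leading term within a factor of two.

Second, we show that time variation changes the answer. Joint robustness alone can require a linear average, even with two graphs. If each follower is connected to the leaders by $2f+1$ independent paths in some recurring graph, a logarithmic average suffices, but a factor $\ln f$ becomes unavoidable. We know of no earlier bounds on the average range of MSR algorithms.

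Several ideas come from other areas. Averaging a locality parameter over nodes follows Feuilloley [10]. Joining each node to earlier nodes in a random order, as in Theorem 3(a), is a technique from network design [11], [12]. Lemma 4 combines a bounded-length variant of the anti-isolation lemma [13] with the sampling identity of [14]. Cutting a graph along small distance layers is also classical [15]. The sharp constant comes from an induction on width in Lemma 5.

Section II gives the model, and Section III characterizes the successful ranges. Sections IV and V treat static and time-varying networks. Section VI gives a numerical example, and Section VII concludes.

## II. Preliminaries and Problem Settings

### A. Graph Notions

The finite node set $\mathcal V$ consists of leaders $\mathcal L$ and followers $\mathcal W$, with $n=|\mathcal W|$. We fix an integer $f\ge1$ and write $H_m=\sum_{t=1}^m1/t$.

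A *network* $\mathcal G[k]$ switches among digraphs on $\mathcal V$, called *modes*. As in the examples of [1], there is a $K$ such that every mode occurs in any $K$ consecutive steps. The network is *static* if it has one mode, and *undirected* if every mode is symmetric.

Paths ending at $i$ are *independent* if any two share only $i$. A *cover* of a family of such paths is a set of nodes other than $i$ that meets each of them. A *fan* of $i$ consists of $2f+1$ independent paths from leaders to $i$. A network is *leader-linked* if each follower has a fan in some mode.

### B. System Model and Algorithm

Normal leaders hold a constant reference $r$. A *profile* assigns an integer range $l_i\ge1$ to each follower $i$. At time $k$, a normal follower $i$ with state $x_i[k]$ runs the MW-MSR algorithm [1], [8] with its own range:

1. Along each path of $\mathcal G[k]$ that ends at $i$ and has between $1$ and $l_i$ hops, it receives the state of the first node.
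2. It lists the values above $x_i[k]$ in decreasing order and discards the longest initial segment whose paths have a cover of size at most $f$. It treats the values below $x_i[k]$ symmetrically.
3. It sets $x_i[k+1]$ to the mean of $x_i[k]$ and the remaining values.

### C. Threat Model

A set $\mathcal A$ of leaders and followers is Byzantine. Its members may change any value that they send or relay, but not the recorded path.

In the *$f$-total model*, $\mathcal A$ is allowed if $|\mathcal A|\le f$. In the *$f$-local model*, it is allowed if, in every mode, at most $f$ of its members reach any given normal follower $i$ within $l_i$ hops. All our results hold in both models. The upper bounds use only the local property, and the lower bounds use only sets of size at most $f$.

A profile is *feasible* if $x_i[k]\to r$ for all normal followers, for every reference, all initial states, and every allowed adversary.

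**Problem 1.** For a network that has a feasible profile, let $\Lambda(\mathcal G)$ be the minimum of $\frac1n\sum_i l_i$ over its feasible profiles. How large can $\Lambda(\mathcal G)$ be?

## III. Feasible Range Profiles

### A. A Necessary and Sufficient Condition

**Definition 1.** Given $\mathcal A$ and $S\subseteq\mathcal W\setminus\mathcal A$, consider the paths of at most $l_i$ hops that start outside $S$, avoid $\mathcal A$, and end at $i\in S$. The node $i$ is *served* if, in some mode, these paths have no cover of size at most $f$.

**Lemma 1.** A profile is feasible if and only if, for every allowed $\mathcal A$, every nonempty $S\subseteq\mathcal W\setminus\mathcal A$ contains a served node.

The proof adapts the arguments of [1], [7] and is in Appendix A. With a common range $l$, every jointly $(f+1)$-robust following graph with $l$ hops [1] meets this condition, since $f$ nodes cannot cover $f+1$ independent paths. We use covers, as in [7], because Menger's theorem fails for paths of bounded length [16].

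### B. Depth of a Follower

**Definition 2.** Fix a mode $\mathcal G$. For $i\in S\subseteq\mathcal W$, the *depth* of $i$ in $S$ is
$$d_S(i)=\max_X\ \operatorname{dist}_{\mathcal G-X}(\mathcal V\setminus S,\ i),$$
where $X$ ranges over sets of at most $2f$ nodes other than $i$.

Depth cannot increase when $S$ shrinks. If $i$ has a fan in $\mathcal G$, then one of its paths avoids $X$, and so $d_S(i)\le|S|$.

**Lemma 2.**

(a) Order the followers as $i_1,\dots,i_n$. A profile is feasible if, for each $t$, some mode satisfies $d_{\{i_t,\dots,i_n\}}(i_t)\le l_{i_t}$.

(b) A static network has a feasible profile if and only if it is leader-linked. In that case the common range $n$ is feasible.

*Proof.* (a) Given $\mathcal A$ and $S$, let $i$ be the first node of $S$ and take its mode. Suppose that the paths in Definition 1 have a cover $Y$ with $|Y|\le f$. Let $X$ consist of $Y$ and the adversaries within $l_i$ hops of $i$. Some path of at most $l_i$ hops from outside $S$ to $i$ avoids $X$. It avoids both $\mathcal A$ and $Y$, a contradiction.

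(b) Sufficiency follows from (a). If $i$ has no fan, Menger's theorem gives a set $X\not\ni i$ of at most $2f$ nodes meeting all paths from $\mathcal L$ to $i$. The nodes that reach $i$ in $\mathcal G-X$ form a set $S\subseteq\mathcal W\setminus X$, and every path entering $S$ meets $X$. Divide $X$ into an adversary set and a cover, each of size at most $f$. Then no node of $S$ is served. ∎

**Example 1.** The following is a leader-follower version of the wheel in [7]. Take the undirected path $0,1,\dots,n+1$, whose two ends are leaders. Add $2f-1$ further leaders, called *hubs*, adjacent to all followers. This network is leader-linked.

Let $\mathcal A$ consist of $f$ hubs, and let $S$ be an interval of $s$ followers. Suppose that $i\in S$ lies at distances $p$ and $q$ along the path from the two nodes bordering $S$, so that $p+q=s+1$. If $l_i<\max\{p,q\}$, the other $f-1$ hubs and one bordering node form a cover. Hence, in a feasible profile, some $i\in S$ has $l_i\ge\max\{p,q\}$.

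It follows by induction that the ranges in $S$ sum to at least $\frac12(s+1)\log_2(s+1)$. Indeed, by convexity,
$$\max\{p,q\}+\tfrac p2\log_2p+\tfrac q2\log_2q\ \ge\ \tfrac{p+q}2\log_2(p+q).$$
Therefore
$$\Lambda(\mathcal G)\ge\frac{n+1}{2n}\log_2(n+1)>\tfrac12\log_2n.\tag{1}$$
Taking $S=\mathcal W$ also shows that a common range must be at least $(n+1)/2$.

## IV. Average Relay Range in Static Networks

In this section, $\mathcal G$ is static and leader-linked. We show that Example 1 is asymptotically the worst undirected network. The proof distinguishes two situations. If every deep follower has a large neighborhood despite faults, a sparse sample halves the depth at little cost. Otherwise, the network contains a long narrow piece, which can be bisected efficiently.

### A. The Cost of a Set

For $S\subseteq\mathcal W$, define
$$D(S)=\max_{i\in S}d_S(i),\qquad g(S)=\min\sum_{t=1}^{|S|}d_{\{i_t,\dots,i_{|S|}\}}(i_t),$$
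where the minimum is over orderings of $S$. Both are zero for $S=\emptyset$. We have $g(S)\le|S|D(S)$, and Lemma 2 gives $\Lambda(\mathcal G)\le g(\mathcal W)/n$.

A *split* of $S$ is a partition $(Z,S_1,S_2)$, possibly with empty parts, that has no edge from $S_2$ to $S_1$. Every split satisfies
$$g(S)\le\sum_{i\in Z}d_S(i)+g(S_1)+g(S_2).\tag{2}$$
To see this, order $Z$ first, then $S_1$, then $S_2$. For $i\in U\subseteq S_1$ we have $d_{U\cup S_2}(i)=d_U(i)$, because a shortest path entering $U$ cannot start in $S_2$.

Concatenating paths gives a second rule. For $U\subseteq S$ and $\rho\ge0$,
$$d_S(i)\le\rho\ \text{ for all } i\in S\setminus U\quad\Longrightarrow\quad D(S)\le\rho+D(U).\tag{3}$$

For $X$ as in Definition 2, let $N_X(i,\rho)$ be the set of nodes that reach $i$ within $\rho$ hops in $\mathcal G-X$. If it is contained in $S$, we call it a *pocket* of $S$ of radius $\rho$. Such a pocket exists at $i$ exactly when $d_S(i)>\rho$. Since some leader reaches $i$ in $\mathcal G-X$, a pocket contains nodes at every integer distance up to its radius.

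### B. Sets with Only Large Pockets

Let $c=3\ln(8f+4)$. The next lemma is proved in Appendix B.

**Lemma 3.** For every $S\subseteq\mathcal W$ and real $\rho>0$, there is $B\subseteq S$ with $|B|\le2c|S|/\rho$ and $D(S\setminus B)\le\rho$.

When all pockets are large, a much smaller set suffices.

**Lemma 4.** For each $\delta\in(0,1)$ there is $w_0=w_0(f,\delta)$ with the following property. Let $\rho\ge1$ be an integer, and suppose that every pocket of $S$ of radius $\rho$ has more than $w_0\rho$ nodes. Then there is $B\subseteq S$ with $|B|\le\delta|S|/\rho$ and $D(S\setminus B)\le3\rho$.

*Proof.* By Ramsey's theorem, there is $R$ such that every two-coloring of the triples of an $R$-set has a monochromatic subset of size $2f+2$.

**Step 1.** Fix $i\in S$ and $B_1\subseteq S$. Call $j\in S$ *exposed* if some $X$ satisfies
$$j\in N_X(i,\rho),\qquad N_X(i,2\rho)\cap B_1\subseteq\{j\}.$$
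We claim that fewer than $R$ members of $B_1$ are exposed.

Suppose that distinct $j_1,\dots,j_R\in B_1$ are exposed, with witnesses $X_1,\dots,X_R$. Let $P_t$ be a path of at most $\rho$ hops from $j_t$ to $i$ that avoids $X_t$. For $s\ne t$, follow $P_s$ until it first meets $P_t$, and then follow $P_t$. This walk has at most $2\rho$ hops, so it meets $X_t$. Thus some node $x_{ts}\in X_t$ lies on $P_s$ strictly before every node of $P_t$.

Color a triple $s<t<u$ red if $x_{st}=x_{su}$, and blue otherwise. Take a monochromatic set of $2f+2$ indices. Since each witness has at most $2f$ nodes, the pigeonhole principle at the smallest index shows that the color is red. The same principle at the largest index $u$ gives $s<t<u$ in the set with $x_{us}=x_{ut}$.

Now consider $P_t$. The node $x_{st}=x_{su}$ belongs to $P_u$ and precedes all nodes of $P_s$. The node $x_{ut}=x_{us}$ belongs to $P_s$ and precedes all nodes of $P_u$. Each therefore strictly precedes the other, which proves the claim.

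**Step 2.** Put each node of $S$ into $B_1$ independently with probability $p=\delta/(2\rho)$. Whether $j$ is exposed does not depend on whether $j\in B_1$. By Step 1, the expected number of exposed nodes is thus at most $R/p$.

Let $U=\{i\in S\setminus B_1:d_{S\setminus B_1}(i)>2\rho\}$. If $i\in U$, some $N_X(i,2\rho)$ lies in $S\setminus B_1$. All nodes of the pocket $N_X(i,\rho)$ are then exposed for $i$. Markov's inequality gives
$$\Pr(i\in U)\le\frac{R}{pw_0\rho}=\frac{2R}{\delta w_0}.$$

Lemma 3 provides $B_2\subseteq U$ with $|B_2|\le2c|U|/\rho$ and $D(U\setminus B_2)\le\rho$. For $B=B_1\cup B_2$, rule (3) gives $D(S\setminus B)\le3\rho$. With $w_0=8cR/\delta^2$, the expected size of $B$ is at most $\delta|S|/\rho$. ∎

### C. Sets with a Long Shortest Path

We treat two classes together. Put $a_0=\frac12$ for undirected networks and $a_0=1$ for general digraphs, and fix $a>a_0$. For $\beta\ge0$, define the *slack*
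$$\sigma(S)=|S|\,(a\log_2|S|+\beta)-g(S),\qquad\sigma(\emptyset)=0.$$
The binary entropy of $x$ is at least $2\min\{x,1-x\}$. Hence (2) gives, for every split,
$$\sigma(S)\ge\sigma(S_1)+\sigma(S_2)+2a\min\{|S_1|,|S_2|\}-\sum_{i\in Z}d_S(i).\tag{4}$$

Let $\Delta(S)$ be the largest number of nodes on a shortest path of the subgraph induced by $S$, with $\Delta(\emptyset)=0$. We regard $|S|/\Delta(S)$ as the width of $S$. Large sets of bounded width turn out to have arbitrarily large slack per node.

**Lemma 5.** For all $w,\Gamma>0$ there is $s_0=s_0(f,a,w,\Gamma)\ge1$ such that the following holds in every network of the class and for every $\beta\ge0$. If
$$s_0\le|S|\le w\Delta(S)$$
and $\sigma$ is nonnegative on all subsets of $S$, then $\sigma(S)\ge\Gamma|S|$.

*Proof.* Call $w$ *good* if the assertion holds for this $w$ and all $\Gamma$. Every $w<1$ is vacuously good, and any positive number below a good one is good. Choose $\gamma\in(0,\frac1{15}]$ so that
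$$\theta=a(1-4\gamma)-(1+5\gamma)(a_0+2\gamma)>0,$$
and put $\eta=\gamma^2/8$. It suffices to show that $(1+\eta)w$ is good whenever $w$ is.

Given $\Gamma$, set
$$T=\lceil4\Gamma/\theta\rceil,\qquad\tau=\gamma^23^{-T}/32,\qquad M=2w/\tau.$$
Let $|S|\le(1+\eta)w\Delta$, where $\Delta=\Delta(S)$, and put $\lambda=\tau\Delta$. Since $|S|\le2w\Delta$, we have $\lambda\ge1$ once $|S|$ is large.

**Step 1: Levels.** Take a shortest path with $\Delta$ nodes in the subgraph induced by $S$, and let $v$ be its last node. The *level* of a node is its distance to $v$ in this subgraph. Nodes that cannot reach $v$ receive level $\Delta-1$. Along an edge the level falls by at most one. In the undirected case it also rises by at most one.

Let $Z_t$ be the set of nodes at level $t$. Each $Z_t$ defines a split, with the lower levels as $S_1$. For an interval $I$ of levels, put $S_I=\bigcup_{t\in I}Z_t$. The chosen path shows that $\Delta(S_I)\ge|I|$.

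Call level $t$ *heavy* if $|Z_t|>M$. There are at most $\lambda$ heavy levels. Call $I$ *gated* if neither level adjacent to it is heavy, where levels $-1$ and $\Delta$ are empty.

**Step 2: Narrower subsets.** Let $I$ be gated, let $|X|\le2f$, and put $S'=S_I\setminus X$. Apply (4) to the two adjacent levels and then to $X\cap S_I$. All depths are at most $|S|$, so
$$\sigma(S)\ge\sigma(S')-(2M+2f)|S|.$$

Suppose that $\Delta(S')\ge\lambda$ and $|S'|\le w\Delta(S')$. Then $|S'|\ge\tau|S|/(2w)$. Use the goodness of $w$ with the constant $2w(\Gamma+2M+2f)/\tau$. For large $|S|$ it gives $\sigma(S)\ge\Gamma|S|$, and we are done.

We may therefore assume that
$$|S_I|\ge w\,\big(\Delta(S_I\setminus X)-\lambda\big)\quad\text{for all gated } I \text{ and } |X|\le2f.\tag{5}$$
Define the *excess* $e(I)=|S_I|/w-|I|$. It is additive, and the full interval has excess at most $\eta\Delta$. Any interval with more than $\lambda$ levels becomes gated after at most $\lambda$ levels are trimmed from its ends. Thus (5) with $X=\emptyset$ yields
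$$e(I)\ge-2\lambda\quad\text{for every interval } I.\tag{6}$$

**Step 3: One bisection.** Call a gated interval $I$ of length $m$ *regular* if $\lambda\le\gamma^2m$ and $e(I)\le\gamma^2m$. Let $J$ be a subinterval of such an $I$. Applying (6) to the two parts of $I\setminus J$ gives
$$|S_J|\le w\,(|J|+5\gamma^2m).\tag{7}$$

Take for $J$ the middle $\lceil\gamma m\rceil$ levels. By (7), one of them, say $t$, satisfies $|Z_t|\le(1+5\gamma)w\le M$. Removing it leaves two gated intervals $I_1,I_2$. Since $\gamma m\ge2$, their lengths lie between $(\frac12-\gamma)m$ and $(\frac12+\gamma)m$. By (6),
$$|S_{I_1}|,\ |S_{I_2}|\ge(\tfrac12-2\gamma)wm.$$

We next bound $d=d_{S_I}(u)$ for $u\in Z_t$. Take a maximizing set $X$ and a shortest path from outside $S_I$ to $u$ in $\mathcal G-X$. Deleting its first node leaves a shortest path $P$ with $d$ nodes inside $S_I\setminus X$. Let $t+x$ and $t-y$ be its highest and lowest levels.

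Extend $[t-y,t+x]$ across adjacent heavy levels to a gated interval $J\subseteq I$. This adds at most $\lambda$ levels, and $\Delta(S_J\setminus X)\ge d$. By (5) and (7),
$$d\le x+y+1+7\gamma^2m.\tag{8}$$
Since $x+y+1\le m$, we always have $d\le(1+2\gamma)m$.

In the undirected case, $P$ must travel between its two extreme levels and then return to level $t$, one level at a time. Hence $d-1\ge x+y+\min\{x,y\}$, and (8) forces $\min\{x,y\}\le7\gamma^2m$. Using (8) again, with $\max\{x,y\}\le(\frac12+\gamma)m$ and $1\le\gamma^2m$, we get
$$d\le(\tfrac12+\gamma+15\gamma^2)m\le(\tfrac12+2\gamma)m.$$

In both cases $d\le(a_0+2\gamma)m$. Substitution into (4) gives
$$\sigma(S_I)\ge\sigma(S_{I_1})+\sigma(S_{I_2})+\theta wm.\tag{9}$$

**Step 4: Repeated bisection.** Start with the full interval. In each of $T$ rounds, bisect every regular interval. All resulting intervals are gated and have length at least $3^{-T}\Delta\ge\lambda/\gamma^2$. An irregular one therefore has $e(I)>\gamma^2|I|$.

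At any stage there are at most $2^T$ intervals and at most $2^T$ removed levels. By additivity and (6), the irregular intervals have total excess at most
$$\eta\Delta+2^{T+2}\lambda\le\gamma^2\Delta/4.$$
Their total length is thus at most $\Delta/4$. The number of removed levels is at most $2^T\lambda\le\Delta/4$.

So the regular intervals have total length at least $\Delta/2$ in every round. Summing (9), and using $\sigma\ge0$ on the final pieces, we obtain
$$\sigma(S)\ge T\theta w\Delta/2\ge T\theta|S|/4\ge\Gamma|S|.\qquad∎$$

### D. Main Result

**Theorem 1.** For every $f\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(f,\varepsilon)$ such that every static network with a feasible profile satisfies
$$\Lambda(\mathcal G)\le(1+\varepsilon)\log_2n+C.$$
If the network is undirected, then
$$\Lambda(\mathcal G)\le(\tfrac12+\varepsilon)\log_2n+C.$$
Conversely, for all $f$ and $n$, some static undirected network with a feasible profile has $\Lambda(\mathcal G)>\frac12\log_2n$.

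*Proof.* The converse is (1). For the upper bounds, the network is leader-linked by Lemma 2. Put $a=a_0+\varepsilon/2$ and take $w_0$ from Lemma 4 with $\delta=\varepsilon/24$. Take $s_0$ from Lemma 5 with $w=2w_0$ and $\Gamma=24(2w_0+2f)$, and let $C=24s_0$.

We prove by induction on $|S|$ that every nonempty $S\subseteq\mathcal W$ satisfies
$$g(S)\le|S|\left(a\log_2|S|+\tfrac\varepsilon2\log_2D(S)+C\right).\tag{10}$$
The theorem then follows from $D(\mathcal W)\le n$.

Write $D=D(S)$. If $D\le C$, then (10) follows from $g(S)\le|S|D$. Otherwise, put $\rho=\lfloor D/6\rfloor\ge D/12$ and $\beta=\frac\varepsilon2\log_2D+C$. By induction and the monotonicity of depth, $\sigma\ge0$ on all proper subsets of $S$. We must show that $\sigma(S)\ge0$.

*Case 1: Every pocket of radius $\rho$ has more than $w_0\rho$ nodes.* Lemma 4 gives $B$ with $|B|D\le\frac\varepsilon2|S|$ and $D(S\setminus B)\le D/2$. In particular, $B\neq\emptyset$. By (2) and induction,
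$$g(S)\le|B|D+g(S\setminus B)\le\tfrac\varepsilon2|S|+|S|\left(a\log_2|S|+\beta-\tfrac\varepsilon2\right),$$
which is (10).

*Case 2: Some pocket $N_X(i,\rho)$ has at most $w_0\rho$ nodes.* For some integer $t\in(\rho/2,\rho]$, at most $2w_0$ nodes have distance exactly $t$ to $i$ in $\mathcal G-X$. Let $Z$ consist of these nodes and $X\cap S$. Let $S_1=N_X(i,t-1)$, and let $S_2$ be the rest of $S$. This is a split with $1\le|Z|\le2w_0+2f$.

We have $|S_1|\ge\Delta(S_1)\ge t\ge D/24\ge s_0$ and $|S_1|\le w_0\rho\le2w_0\Delta(S_1)$. Lemma 5 gives
$$\sigma(S_1)\ge\Gamma D/24\ge|Z|D.$$
Now (4) yields $\sigma(S)\ge0$. ∎

**Remark 1.** With a common range, as in [1], [7]–[9], no sublinear bound is possible, by Example 1. Theorem 1 reduces the average exponentially on every static network that needs a linear common range, with no loss of resilience. However, the constant $C$ from this proof is very large. Theorem 3(a) below gives an explicit bound that also applies to static networks.

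## V. Average Relay Range in Time-Varying Networks

### A. Two Modes Can Force a Linear Average

In a static network, any follower can be the first to learn the reference if its range is long enough. Switching can dictate the order.

**Theorem 2.** For all $f\ge1$ and $n\ge2$, there is a network alternating between two digraphs for which $\Lambda(\mathcal G)=(n+1)/2$.

*Proof.* Use the nodes of Example 1. Both modes contain the edges $(i+1,i)$ for $1\le i\le n$. The odd mode also contains, for each odd follower $i$, the edges to $i$ from $i-1$ and from all hubs. The even mode does the same for even followers.

In the mode of its parity, $i$ has $2f+1$ independent paths from outside $\{i,\dots,n\}$. They start at the hubs, at $i-1$, and at $n+1$. By Lemma 2(a), the profile $l_i=n+1-i$ is feasible.

Conversely, suppose that $l_i<n+1-i$ for some $i$. Let $\mathcal A$ consist of $f$ hubs, and let $S=\{i,\dots,n\}$. For node $i$, the other hubs and $i-1$ form a cover of size $f$. For a node $j>i$, the other hubs and $n+1$ form one, because $(i-1,i)$ and $(i,i+1)$ never occur in the same mode. No node of $S$ is served, so the profile is infeasible. ∎

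The independent paths above also show that this network is a jointly $(f+1)$-robust following graph with $n$ hops in the sense of [1].

### B. Leader-Linked Networks

**Theorem 3.**

(a) Every leader-linked network satisfies $\Lambda(\mathcal G)\le1+H_{2f+1}H_n$.

(b) For each $\varepsilon>0$ there is $f_0$ such that, for every $f\ge f_0$ and all sufficiently large $n$, some undirected leader-linked network satisfies $\Lambda(\mathcal G)\ge(1-\varepsilon)\ln f\,\ln n$.

Part (b) uses the following lemma, proved in Appendix C.

**Lemma 6.** Fix an integer $s\ge8$, let $q$ be a sufficiently large integer, and put $b=q^s$. One can give each $u\in\{1,\dots,b\}$ a family of $q$ disjoint lists of distinct elements of $\{1,\dots,b\}\setminus\{u\}$ so that every ordering $u_0,\dots,u_{b-1}$ satisfies
$$\sum_{t\ge1}\mu_t\ge(1-7/s)\,b\ln q\,\ln b.$$
Here $\mu_t$ is the greatest length of an initial segment of a list of $u_t$ that avoids $u_0,\dots,u_{t-1}$.

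*Proof of Theorem 3.* (a) Fix a fan for each follower, and give the followers independent uniform ranks in $[0,1]$. Let $l_i$ be the least $l$ such that each path of the fan of $i$ contains a leader or a lower-ranked follower within its last $l$ hops. Then $l_i\le n$, and the profile is feasible by Lemma 2(a).

Given that $i$ has rank $u$, its paths fail this requirement independently, each with probability at most $e^{-ul}$. Therefore
$$\Pr(l_i>l)\le\int_0^\infty\Big[1-(1-e^{-ul})^{2f+1}\Big]du=\frac{H_{2f+1}}{l}.$$
Summing over $1\le l<n$ gives $\mathbb E\,l_i\le1+H_{2f+1}H_n$. Some outcome has at most this average.

(b) Put $q=f+1\ge3$ and take the lists of Lemma 6. First let the followers be the $b^h$ words of length $h$ over $\{1,\dots,b\}$. There are $q$ numbered leaders and $f$ extra leaders.

Each word $v$ has its own mode. In it, $v$ is adjacent to the extra leaders, and $q$ undirected paths leave $v$. Path $p$ has stages $z=h,h-1,\dots,1$. At stage $z$, it takes the entries $u$ of the $p$-th list of $v_z$ in order, and for each it visits all words beginning with $v_1\cdots v_{z-1}u$. It ends at leader $p$. The paths are independent, so the network is leader-linked.

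Fix a feasible profile, and let $\mathcal A$ be the extra leaders. In the mode of $v$, any other follower has at most $2\le f$ neighbors and cannot be served. The word $v$ is served only if all $q$ paths reach a node outside $S$ within $l_v$ hops. Start with all words and repeatedly remove a served one. In the resulting order, each path of each word $v$ contains a leader or an earlier word within $l_v$ hops.

Fix a prefix $y$ of length $z-1$. Order the letters as $u_0,\dots,u_{b-1}$ by the first occurrence of a word beginning with $yu$. For $t\ge1$, let $v$ be the earliest word beginning with $yu_t$. All words visited by its paths before stage $z$ are later than $v$. On one path, so are the first $\mu_tb^{h-z}$ words of stage $z$. Hence $l_v\ge\mu_tb^{h-z}$.

A word is counted in this way for at most one $z$, namely the least $z$ for which it is the earliest word with its first $z$ letters. Summing over all $z$ and all $b^{z-1}$ prefixes gives
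$$\sum_vl_v\ge(1-7/s)\,b^h\ln q\,\ln(b^h).$$

For general $n$, put $h=\lfloor\log_bn\rfloor-1$ and take $\lfloor n/b^h\rfloor$ copies of the followers, each with its own modes. Join the remaining followers to all leaders in one further mode. Applying the argument to each copy yields
$$\Lambda(\mathcal G)\ge(1-7/s)(1-1/b)\,\ln q\,(\ln n-2\ln b).$$
Choose $s$, then $f$, and then $n$ sufficiently large. ∎

**Remark 2.** Since $H_{2f+1}=\ln f+O(1)$, the coefficient of $\ln n$ in (a) is asymptotically optimal as $f\to\infty$. By Theorem 1, static networks do not need this growing coefficient. Part (a) is also constructive, as it requires only one maximum-flow computation per follower and the random ranks.

## VI. Numerical Example

Consider Example 1 with $n=1023$ and any $f$. A common range must be at least $512$.

Instead, let $l_i$ be the largest power of two dividing $i$. Each of the nodes $i\pm l_i$ is a leader or has a larger range. The profile is therefore feasible by Lemma 2(a), with the followers ordered by decreasing range. Its ranges sum to $5120$, which attains (1), so $\Lambda(\mathcal G)\approx5.005$. In this profile, $512$ followers use only direct neighbors and $896$ use at most four hops.

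If the same links into the followers are scheduled in the two modes of Theorem 2, the least average rises to $512$.

## VII. Conclusion

We have studied the MW-MSR algorithm with individual relay ranges. For fixed $f$, the least average range of a static undirected network is $(\frac12+o(1))\log_2n$ in the worst case. Switching can add a factor of order $\ln f$ in leader-linked networks, and it can make the average linear in general.

Two questions remain open. For static digraphs, we have shown only that the leading constant lies between $\frac12$ and $1$. We also do not know whether static networks admit an $O(\log n)$ bound uniformly when $f$ grows with $n$.

## Appendix

### A. Proof of Lemma 1

*(Necessity)* Suppose that no node of $S$ is served. Let $r=1$, start the nodes of $S$ at $0$, and let the adversaries replace every value that they handle by $0$. While $S$ remains at $0$, each nonzero value received by $i\in S$ comes from outside $S$ along a path avoiding $\mathcal A$. These paths have a cover of size at most $f$, so all such values are discarded. Hence $S$ stays at $0$ forever.

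*(Sufficiency)* Translate the states so that $r=0$. Let $M[k]$ be the maximum of $0$ and the normal states. Any value above $M[k]$ received by a normal follower $i$ has passed through one of the at most $f$ adversaries within $l_i$ hops. Such values form a coverable initial segment and are discarded. Thus $M[k]$ is nonincreasing. The number of paths is bounded, so all averaging weights are at least some $\alpha\in(0,1)$.

Fix $k_0$ with $M=M[k_0]>0$. For $k\ge k_0$, let $S[k]$ be the set of normal followers with $x_i[k]>(1-\alpha^{k-k_0})M$. A follower that averages in any value at or below this threshold at time $k$ lies outside $S[k+1]$. Each follower uses its own state, so $S[k+1]\subseteq S[k]$.

If $S[k]\ne\emptyset$, take a served node $i$ of this set. Its mode occurs at one of the times $k,\dots,k+K-1$. If the set has not shrunk by then, the paths of Definition 1 carry values at or below the threshold, and hence below the state of $i$. They cannot all be discarded, so $i$ leaves the set.

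Thus $S[k_0+nK]=\emptyset$, and $M[k_0+nK]\le(1-\alpha^{nK})M$. Hence $M[k]\to0$. The minimum is treated symmetrically. ∎

### B. Proof of Lemma 3

If $\rho\le2c$, take $B=S$. Otherwise $\rho>6$, and we may assume the lemma for $\rho/2$. Put each node of $S$ into $B_1$ independently with probability $c/\rho$, and let
$$U=\{i\in S\setminus B_1:d_{S\setminus B_1}(i)>\rho/2\}.$$

Fix a fan of $i$. If $i\in U$, one of its paths avoids the maximizing set $X$. The $\lfloor\rho/2\rfloor\ge\rho/3$ nodes preceding $i$ on that path then all lie in $S\setminus B_1$. Hence $\Pr(i\in U)\le(2f+1)e^{-c/3}=\frac14$.

Choose $B_2\subseteq U$ with $|B_2|\le4c|U|/\rho$ and $D(U\setminus B_2)\le\rho/2$. By (3), the set $B=B_1\cup B_2$ satisfies $D(S\setminus B)\le\rho$. Its expected size is at most $2c|S|/\rho$. ∎

### C. Proof of Lemma 6

Independently for each $u$, fill $q$ lists of length $b/q^2$ by drawing from the other elements without replacement. For $1\le t\le b/q$, put
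$$\nu_t=\min\left\{b/q^2,\ \lfloor(1-1/s)(b/t)\ln q\rfloor\right\}.$$
Call the index $t$ *short* if $\mu_t<\nu_t$.

Fix distinct $u_0,\dots,u_t$. Each draw for $u_t$ hits $\{u_0,\dots,u_{t-1}\}$ with conditional probability at most $x=t/(b-b/q)\le1/(q-1)$. Moreover,
$$1-x\ge e^{-x/(1-x)}\ge\exp\Big(-\frac q{q-2}\cdot\frac tb\Big).$$
So, given the previous lists, each list begins with $\nu_t$ misses with probability at least
$$q^{-(1-1/s)q/(q-2)}\ge q^{-1+1/(2s)}$$
for large $q$. Thus $t$ is short with probability at most $\pi=\exp(-q^{1/(2s)})$.

For fixed $u_0,\dots,u_t$, the indices $1,\dots,t$ are short independently. At least $t/s$ of them are short with probability at most $2^t\pi^{t/s}$. There are at most $b^{2t}$ such sequences, and $\sum_{t\ge1}(2b^2\pi^{1/s})^t<1$ for large $q$. We can therefore fix lists such that, for every ordering and every $t\le b/q$, fewer than $t/s$ of the first $t$ indices are short.

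Since $\nu_t$ is nonincreasing, summation by parts gives $\sum\mu_t\ge(1-1/s)\sum\nu_t$. For $t\ge q^3$, the second term attains the minimum defining $\nu_t$. Summing over $q^3\le t\le b/q$, and using $\ln(b/q^4)=(1-4/s)\ln b$, we obtain
$$\sum_{t\ge1}\mu_t\ge(1-1/s)^2(1-4/s)\,b\ln q\ln b-b/q\ge(1-7/s)\,b\ln q\ln b$$
for large $q$. ∎
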